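# A short proof of the converse to the Lions–Stampacchia theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ernst and Théra proved that a bounded linear operator on a real Hilbert space is pseudo-monotone in the sense of Brezis if and only if its variational inequalities are solvable on all nonempty bounded closed convex sets. We give a short proof, which reduces the converse implication to a pointwise equation in $L^2(0,1)$. In an appendix, a separate construction extends the equivalence to bounded linear operators from a real reflexive Banach space into its dual.

**Mathematics Subject Classification.** 47H05, 47J20, 49J40.

**Keywords and phrases.** Variational inequality, pseudo-monotone operator, Lions–Stampacchia theorem, ellipsoid.

## 1. Introduction and notation

Let $X$ be a real Hilbert space with scalar product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. We write $\mathcal L(X)$ for the bounded linear operators on $X$ and $\rightharpoonup$ for weak convergence. Given $A\in\mathcal L(X)$, a closed convex set $K\subset X$ and $f\in X$, the variational inequality $\mathcal V(A,K,f)$ asks for $u\in K$ such that
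$$\langle Au-f,v-u\rangle\ge 0\qquad\forall v\in K.$$

Lions and Stampacchia [6] solved this problem for coercive $A$ and nonempty $K$. Brezis [2, Theorem 24] showed that when $K$ is also bounded, it is enough for $A$ to be *pseudo-monotone*. For $A\in\mathcal L(X)$ this means that the conditions $u_n\rightharpoonup u$ and $\limsup_n\langle Au_n,u_n-u\rangle\le0$ together imply
$$\langle Au,u-v\rangle\le\liminf_n\langle Au_n,u_n-v\rangle\qquad\forall v\in X.\tag{1.1}$$

Ernst and Théra [3, Theorem 3.1] discovered that, for $A\in\mathcal L(X)$, pseudo-monotonicity is also necessary for solvability on all nonempty bounded closed convex sets. Their proof, the only one we know, has two parts. A perturbation of a weakly null sequence, with explicit error bounds, gives a subspace on which $A$ is symmetric and negative definite. This subspace is then renormed, and an ellipsoid in it is cut by infinitely many half-spaces. Each point of the resulting set is shown not to be a solution, by a case distinction and a variation of two suitably chosen coordinates.

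The purpose of this note is to give a simpler proof (Theorem 3.1). We keep two ideas from [3]: orthogonalizing a weakly null sequence with respect to $A$, and working with an ellipsoid. The first is also familiar from the theory of the essential numerical range [1]. We normalize each vector as it is chosen, which makes the error bounds and the renorming unnecessary (Proposition 2.1).

The main change is in the second part. We place the ellipsoid in $L^2(0,1)$, where multiplication by the variable has no eigenvalues. No half-spaces or variations are then needed. A solution of the variational inequality would yield $\lambda\ge0$ and $\varphi\in L^2(0,1)$ with
$$(\lambda-t^2)\,\varphi(t)=t(1-t^2),$$
and with $\varphi$ of norm one if $\lambda>0$. This is impossible by inspection. The equation is the usual multiplier equation for a quadratic function on a ball, and its behaviour for $\lambda\ge1$ is that of the "hard case" of trust-region problems [7].

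Ernst and Théra asked whether their theorem holds in reflexive Banach spaces. Theorem A.1 in the Appendix shows that it does. We are not aware of an earlier answer. That result is not used in the proof of Theorem 3.1.

Below, $L^2=L^2(0,1)$ is the real space, with scalar product $(\cdot,\cdot)$, norm $\|\cdot\|_2$ and closed unit ball $B$. In Section 3 the letter $t$ also stands for the function $t\mapsto t$.

## 2. A technical proposition

Every operator that fails to be pseudo-monotone contains a copy of minus the identity, in the following sense.

**Proposition 2.1.** *Let $X$ be a real Hilbert space. If $A\in\mathcal L(X)$ is not pseudo-monotone, there is a bounded linear map $T:L^2\to X$ such that*
$$\langle AT\varphi,T\psi\rangle=-(\varphi,\psi)\qquad\forall\varphi,\psi\in L^2.\tag{2.1}$$

*Proof.* Take $u_n\rightharpoonup u$ and $v$ for which (1.1) fails, and put $x_n=u_n-u$. Since
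$$\langle Au_n,u_n-v\rangle-\langle Au,u-v\rangle=\langle Ax_n,x_n\rangle+\langle Ax_n,u-v\rangle+\langle Au,x_n\rangle$$
and the last two terms tend to $0$, we have $\liminf_n\langle Ax_n,x_n\rangle<0$. After passing to a subsequence and multiplying by a constant,
$$x_n\rightharpoonup0,\qquad\langle Ax_n,x_n\rangle\to-1.\tag{2.2}$$

Fix $M>\sup_n\|x_n\|$. We choose pairwise orthogonal vectors $e_1,e_2,\dots$ with
$$\|e_j\|\le M,\qquad\langle Ae_i,e_j\rangle=-\delta_{ij}.\tag{2.3}$$
Given the $e_j$ for $j<k$, let $P$ be the orthogonal projection onto the span of the vectors $e_j,Ae_j,A^*e_j$, $j<k$. As $P$ has finite rank, $\|Px_n\|\to0$. Hence $y_n=x_n-Px_n$ is orthogonal to these vectors and satisfies $\langle Ay_n,y_n\rangle\to-1$. For $n$ large, $e_k=y_n/\sqrt{-\langle Ay_n,y_n\rangle}$ has the required properties.

Let $(\varphi_k)$ be an orthonormal basis of $L^2$, and set $T\varphi=\sum_k(\varphi,\varphi_k)e_k$. Orthogonality gives $\|T\|\le M$, and (2.3) gives (2.1). $\square$

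## 3. The main result

**Theorem 3.1** (Ernst–Théra)**.** *For a real Hilbert space $X$ and $A\in\mathcal L(X)$, the following are equivalent.*

(i) *$A$ is pseudo-monotone.*

(ii) *$\mathcal V(A,K,f)$ has a solution for every nonempty bounded closed convex set $K\subset X$ and every $f\in X$.*

*Proof.* (i) $\Rightarrow$ (ii). As in [3], this is Brezis's theorem. The standard argument is recalled in Lemma A.2.

(ii) $\Rightarrow$ (i). Suppose that $A$ is not pseudo-monotone. With $T$ as in Proposition 2.1, set
$$K=\{T(t\varphi):\varphi\in B\},\qquad f=-AT(1-t^2).$$
As a bounded linear image of the weakly compact ball $B$, the set $K$ is nonempty, bounded, closed and convex.

Assume that $u=T(t\varphi)$, with $\varphi\in B$, solves $\mathcal V(A,K,f)$. Put $p=t^2\varphi+t(1-t^2)$ and $\lambda=\|p\|_2$. By (2.1),
$$0\le\langle Au-f,T(t\psi)-u\rangle=-(p,\psi-\varphi)\qquad\forall\psi\in B.$$
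Thus $\varphi$ maximizes $(p,\cdot)$ on $B$. By the Cauchy–Schwarz inequality, $p=\lambda\varphi$, and $\|\varphi\|_2=1$ if $\lambda>0$. The equation $p=\lambda\varphi$ says that
$$\varphi(t)=\frac{t(1-t^2)}{\lambda-t^2}\qquad\text{for almost every }t\in(0,1).$$
If $0\le\lambda<1$, the right side has a pole at $\sqrt\lambda\in[0,1)$, so $\varphi\notin L^2$. If $\lambda\ge1$, then $0\le\varphi(t)\le t$, so $\|\varphi\|_2<1$. Both are contradictions, and (ii) fails. $\square$

As in [3], one can also take $f=0$: translate $K$ by $T(1-t^2)$. The proof moreover shows that it suffices to test (ii) on ellipsoids, that is, on continuous affine images of $B$.

The corollary of [3] on adjoints follows at once.

**Corollary 3.2.** *An operator $A\in\mathcal L(X)$ on a real Hilbert space satisfies* (ii) *if and only if $A^*$ does.*

*Proof.* If (ii) fails for $A$, then $A$ is not pseudo-monotone, so (2.1) holds for some $T$. By symmetry, (2.1) also holds for $A^*$, and the construction above shows that (ii) fails for $A^*$. Now exchange $A$ and $A^*$. $\square$

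## A. Appendix

In this appendix $X$ is a real reflexive Banach space, $\langle\cdot,\cdot\rangle$ is the pairing between $X^*$ and $X$, and $A:X\to X^*$ is bounded and linear. Pseudo-monotonicity and $\mathcal V(A,K,f)$, for $f\in X^*$, are defined as before.

We first answer the question raised in [3]. The series defining $T$ may now diverge, so we use only absolutely convergent series and replace the ellipsoid by the closed convex hull of a curve.

**Theorem A.1.** *A bounded linear operator $A$ from a real reflexive Banach space $X$ into $X^*$ is pseudo-monotone if and only if $\mathcal V(A,K,f)$ has a solution for every nonempty bounded closed convex set $K\subset X$ and every $f\in X^*$.*

*Proof.* One implication is Lemma A.2. For the other, suppose that $A$ is not pseudo-monotone.

*Step 1: the vectors.* The proof of (2.2) is unchanged. Repeat the induction of Proposition 2.1, taking for $P$ a bounded finite-rank projection whose kernel is the closed finite-codimensional subspace
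$$\{y\in X:\langle Ae_j,y\rangle=\langle Ay,e_j\rangle=0\text{ for all }j<k\}.$$
Again $\|Px_n\|\to0$, and we obtain vectors satisfying (2.3). We number them $e_0,e_1,\dots$.

*Step 2: the curve.* For $t\ge0$, let $\gamma(t)$ be the sequence $(e^{-(n-t)^2})_{n\ge1}$ divided by its $\ell^2$ norm. That norm is at least $e^{-1}$. Hence $\gamma(t)$ is bounded in $\ell^1$, uniformly in $t$, and each coordinate $\gamma_n(t)$ tends to $0$ as $t\to\infty$. Put
$$\kappa(s,t)=\sum_{n\ge1}\gamma_n(s)\gamma_n(t)=\frac{Z(s+t)}{\sqrt{Z(2s)Z(2t)}},\qquad Z(\theta)=\sum_{n\ge1}e^{2n\theta-2n^2}.$$
The kernel $\kappa$ is smooth and symmetric, with $0<\kappa\le1$ and $\kappa(t,t)=1$. For fixed $t$ we have $\kappa(s,t)\to0$ as $s\to\infty$, and we set $\kappa=0$ when either argument is $\infty$.

The function $(\log Z)''$ is the variance of a nonconstant random variable, hence positive. Since $\partial_t\log\kappa(s,t)=(\log Z)'(s+t)-(\log Z)'(2t)$, it follows that
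$$\operatorname{sign}\partial_t\kappa(s,t)=\operatorname{sign}(s-t)\qquad(0\le s,t<\infty).\tag{A.1}$$

Let $r(t)=4-e^{-t}$, with $r(\infty)=4$, and define
$$w(t)=r(t)\Big(e_0+\sum_{n\ge1}\gamma_n(t)e_n\Big),\qquad K=\overline{\operatorname{conv}}\{w(t):0\le t<\infty\},\qquad f=5Ae_0.$$
The set $K$ is nonempty, bounded, closed and convex. By (2.3),
$$\langle f-Aw(s),w(t)\rangle=r(t)\big[r(s)(1+\kappa(s,t))-5\big].\tag{A.2}$$

*Step 3: there is no solution.* Assume that $u$ solves $\mathcal V(A,K,f)$. Write $u=\lim_k\int w\,d\mu_k$, where the $\mu_k$ are finitely supported probability measures on $[0,\infty)$. Along a subsequence, they converge weakly to a probability measure $\mu$ on the compact interval $[0,\infty]$. By (A.2), for finite $t$,
$$U(t):=\langle f-Au,w(t)\rangle=r(t)V(t),\qquad V(t):=\int r(s)(1+\kappa(s,t))\,d\mu(s)-5.$$
By dominated convergence, $V$ and $U=rV$ extend continuously to $[0,\infty]$, with $V(\infty)=\int r\,d\mu-5$. The variational inequality gives
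$$U(t)\le\langle f-Au,u\rangle=\lim_k\int U\,d\mu_k=\int U\,d\mu\qquad\forall t\ge0.$$
Therefore every point of $\operatorname{supp}\mu$ maximizes $U$.

Since $V(0)\ge V(\infty)$ and $V(\infty)<0$, we have $U(0)=3V(0)>4V(\infty)=U(\infty)$. So $\operatorname{supp}\mu$ is a compact subset of $[0,\infty)$. Let $a$ and $b$ be its least and greatest points. On $[0,\infty)$ we may differentiate under the integral sign, and
$$U'=r'V+rV',\qquad r>0,\quad r'>0.$$
Maximality gives $U'(a)\le0$, where the derivative is one-sided if $a=0$.

If $a=b$, then $V'(a)=0$ by (A.1), and $V(a)=2r(a)-5>0$. Hence $U'(a)>0$, a contradiction.

If $a<b$, then $U'(b)=0$, while $V'(a)>0>V'(b)$ by (A.1). Hence $V(a)<0<V(b)$, and so $U(a)<0<U(b)$. This is impossible, since both points maximize $U$. $\square$

We end with the linear case of Brezis's theorem [2]. The proof is the classical finite intersection argument, in the manner of Fan [4].

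**Lemma A.2.** *Let $X$ be a real reflexive Banach space, and let $A:X\to X^*$ be bounded, linear and pseudo-monotone. Then $\mathcal V(A,K,f)$ has a solution for every nonempty bounded closed convex set $K\subset X$ and every $f\in X^*$.*

*Proof.* We need a point common to the sets
$$S_v=\{u\in K:\langle Au-f,u-v\rangle\le0\},\qquad v\in K.$$
A variational inequality for a continuous map on a nonempty compact convex subset of a finite-dimensional space has a solution; this is a consequence of Brouwer's theorem [5]. Applied to $\operatorname{conv}\{v_1,\dots,v_m\}$, it shows that $S_{v_1}\cap\dots\cap S_{v_m}\ne\emptyset$. It remains to check that each $S_v$ is weakly compact, and by the Eberlein–Šmulian theorem we may use sequences.

Let $u_n\in S_v$. Along a subsequence, $u_n\rightharpoonup u\in K$ and $\langle Au_n,u_n-u\rangle$ tends to a limit $\ell$. If $\ell$ were negative, (1.1) would apply and, tested at $u$, would give $\ell\ge0$. So $\ell\ge0$, and
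$$\langle Au-f,u-v\rangle=\lim_n\langle Au_n-f,u-v\rangle=\lim_n\langle Au_n-f,u_n-v\rangle-\ell\le0.$$
Thus $u\in S_v$. $\square$
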